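# Tight Bounds for the Re-solving Heuristic in Online Matching with Replicated Resources

Claude

*Autonomous unpublished manuscript*

We study edge-weighted online bipartite matching with known i.i.d. arrivals, where a request takes up to $D$ units of one resource. Wang, Yan and Bei proposed to sample from the fluid linear program (LP) and to re-solve it on a geometric schedule. They proved a worst-case guarantee of order $1/D$. We determine how far this guarantee can be improved.

Suppose that the horizon is long and that resources come in classes of at least $n$ identical copies. The case $n=1$ is the general model. We construct an instance on which every heuristic of this kind with $K$ re-solves has competitive ratio at most $\min\{K+1,H_n\}/D$, where $H_n$ is the harmonic number. This holds even if the re-solving times are adaptive. Conversely, for $D\ge2$ the geometric schedule achieves $\Omega(\min\{K+1,H_n,D\}/D)$. Thus $\Theta(D)$ re-solves and $e^{\Theta(D)}$ copies are necessary and sufficient for these heuristics to guarantee a constant ratio.

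As $n\to\infty$, we obtain exact worst-case ratios relative to the LP. The geometric schedule with unlimited re-solves achieves $\min\{1-1/e,\,D/(2D-1)\}$ for $D\ge 2$. Re-solving after every arrival achieves $D/(2D-1)$, which no algorithm can exceed against this benchmark.

*Key words:* online bipartite matching, re-solving heuristic, multi-unit demand, market thickness, competitive ratio

## 1. Introduction

A platform holds resources with integer capacities and receives $T$ independent requests from a known distribution. A request needs at most $D$ units, all from the same resource. The platform must place it or turn it away at once, and the reward depends on the request and the resource.

A standard approach solves the LP in which arrivals are replaced by their means, routes requests at random according to the solution, and solves the LP again from time to time. Wang, Yan and Bei (2022), henceforth WYB, analyzed this approach by its competitive ratio. Their *log-resolving algorithm* re-solves whenever a $1/D$ fraction of the remaining time has passed. Their guarantee exceeds $1/(2D)$. However, it stays below $0.8/D$ as soon as one resource of capacity at least $D$ can serve a unit request, however many re-solves are made. On one instance with many identical resources they proved a much larger ratio, $0.787$.

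We show that the number of identical resources explains this gap. Their ride-hitch application gives the intuition.

**A thin market.** One car has $D$ free seats. Single riders are plentiful, and a party of $D$ is rare but valuable. The LP plans almost every seat for single riders. The first of them boards after about a $1/D$ fraction of the horizon, and the party can then no longer be served. Re-solving cannot undo this.

**A thick market.** Many identical cars travel the same route. Single riders still spoil empty cars quickly. Once empty cars become scarce, however, a re-solved LP sends single riders to partly filled cars. This correction works if the LP is re-solved soon enough and if there are enough cars.

### Our Contribution

Call an instance *$n$-thick* if its resources come in classes of at least $n$ identical copies. The number of classes, the weights and the arrival probabilities are arbitrary. The ratios below are worst-case ratios over $n$-thick instances as $T\to\infty$. They concern heuristics that sample from an optimal LP solution with one sampling ratio common to all request types.

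1. **An upper bound.** With $K$ re-solves, no such heuristic has competitive ratio above $\min\{K+1,H_n\}/D$. The re-solving times, sampling ratios and tie-breaking may all be adaptive (Theorem 3). For $n=1$, WYB's guarantee can therefore be improved by at most a factor of two.

2. **A matching guarantee.** For all $D\ge2$, $K$ and $n$, the unmodified log-resolving algorithm has ratio
$$\Theta\big(\min\{K+1,\;H_n,\;D\}/D\big).$$
When $n\to\infty$, $\ln n=o(D)$ and $K\ge\ln n$, we also find the leading constant: the best predetermined schedule achieves $(1+o(1))K(1-n^{-1/K})/D$ (Theorem 4).

3. **Exact ratios in thick markets.** As $n\to\infty$, log-resolving with unlimited re-solves earns exactly a $\min\{1-1/e,\,D/(2D-1)\}$ fraction of the LP value, for $D\ge2$. Re-solving after every arrival earns exactly $D/(2D-1)$, which is the integrality gap of the LP. Against the offline optimum, both ratios lie between $1/2$ and $1/2+O(1/D)$ (Theorem 5).

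Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the guarantees, and Section 5 shows that they are tight. Section 6 lists what remains open. The proofs are in the Appendix.

## 2. Literature Review

For unit demands and capacities, Feldman and Molina (2026) placed the optimal edge-weighted ratio under Poisson arrivals between about $0.7004$ and $0.7013$. For multi-unit demands, Alaei et al. (2013) obtained ratios tending to one when requests are small relative to capacities.

For arbitrary demands, Jiang et al. (2025) gave a best-fit policy that earns $1/(3+e^{-2})\approx0.319$ of the LP value, even for non-identical arrivals. They point out that a rare full-size request forces a policy to keep resources empty. Our hard instance uses the same tension. Our results show that re-solving falls below their guarantee when $n=1$ and $D\ge4$, and exceeds $1/2$ in sufficiently thick markets.

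### 2.1. Re-solving Heuristic

Cooper (2002) showed that re-solving can lower revenue. Most later work bounds additive regret for a fixed set of resources (Reiman and Wang 2008, Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Such bounds do not give a competitive ratio when capacities are small.

Gast et al. (2022) study re-solving for many identical Markovian components. Their LP models the future state of each component. The fluid LP studied here does not anticipate that a partly filled resource will become unusable for large requests.

The closest work is WYB. We use their algorithm and their plan of comparing consecutive LP values. Their comparison discards every resource that was used during a phase, which can lose a constant factor per phase. We instead move planned requests between identical resources and charge the decline of the LP value to the reward collected.

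## 3. Model

Let $U$ be the resources, $V$ the request types and $E\subseteq U\times V$ the admissible pairs. We use the following notation.

- $c_u$ is the capacity of $u$, and $d_v$ is the demand of $v$. Both are positive integers, and $d_v\le c_u$ on every edge.
- $D$ is a known upper bound on the demands.
- $w_{uv}\ge0$ is the reward of edge $(u,v)$.
- $p_v>0$ is the probability that type $v$ arrives in a round. There are $T$ independent rounds.

An instance is *$n$-thick* if $U$ is partitioned into classes of size at least $n$ whose members have the same capacity, neighbors and weights. For a class $G$ with capacity $c_G$, put $m_G=\min\{c_G,D\}$.

**LP formulation.** A *plan* is a nonnegative vector $x$ indexed by $E$. Its value is $w(x)=\sum w_{uv}x_{uv}$. With remaining capacities $z$ and $s$ rounds left, define
$$
\mathrm{LP}(z,s)=\max\Big\{w(x):\ \sum_v d_vx_{uv}\le z_u,\quad \sum_u x_{uv}\le sp_v,\quad x_{uv}=0\text{ if }d_v>z_u\Big\}.
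$$
This is LP (5) of WYB after the substitution $x_{uv}=sp_vy_{uv}$. Write $\mathrm{OPT}=\mathrm{LP}(c,T)$ and assume it is positive. It bounds every later LP value. It also bounds the expected offline optimum $\mathbb E[\mathrm{OFF}]$, because the mean offline solution is feasible.

**Re-solving heuristics.** A heuristic with $K$ re-solves divides the horizon into at most $K+1$ phases. At the start of a phase, it chooses an optimal solution $x$ of $\mathrm{LP}(z,s)$ and a sampling ratio $\alpha\in[0,1]$. During the phase, an arriving request $v$ is *proposed* to $u$ with probability $\alpha x_{uv}/(sp_v)$. It is matched if it fits.

All choices, including when to end a phase, are made between rounds. They may depend on the instance, the history and random coins. A heuristic is *scheduled* if its re-solving times and sampling ratios are fixed before the first arrival. We analyze two scheduled heuristics, each with arbitrary tie-breaking.

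- $\mathrm{RES}(\gamma,K)$ sets $T_0=T$, $\Delta_i=\lceil\gamma T_i\rceil$ and $T_{i+1}=T_i-\Delta_i$. Phase $i$ uses $\alpha_i=\gamma T_i/\Delta_i$ and lasts $\Delta_i$ rounds, except that phase $K$ runs to the end. We allow $K=\infty$. WYB's log-resolving algorithm is the case $\gamma=1/D$.
- $\mathrm{FR}$ re-solves after every round and uses $\alpha=1$.

**Competitive ratio.** For an algorithm $A$, define
$$
\mathrm{CR}_A=\liminf_{T\to\infty}\ \inf\frac{\mathbb E[\mathrm{ALG}_A]}{\mathbb E[\mathrm{OFF}]},
\qquad
\mathrm{LR}_A=\liminf_{T\to\infty}\ \inf\frac{\mathbb E[\mathrm{ALG}_A]}{\mathrm{OPT}}.
$$
Each infimum is over $n$-thick instances with horizon $T$ and demands at most $D$. Both ratios depend on $D$ and $n$, and $\mathrm{LR}_A\le\mathrm{CR}_A\le1$.

## 4. Guarantees for Re-solving

Put
$$h(L)=\frac{1-e^{-L}}{L},\qquad \kappa=2-\frac1D .$$
For a class $G$ and $1\le d\le m_G$, define
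$$
C_G(d)=\sum_{u\in G}z_u\mathbf 1\{z_u\ge d\},
\qquad
X_G(x,d)=\sum_{u\in G}\ \sum_{v:\,d_v\ge d}d_vx_{uv}.
$$
The first is the capacity still usable by a request of demand $d$. The second is the volume that plan $x$ assigns to requests of demand at least $d$.

### 4.1. A Single Phase

Fix $0<\gamma\le\min\{1/2,1/D\}$ and set
$$
L=\gamma D,\qquad \beta=\min\{h(L),1/\kappa\},\qquad \theta=1-\frac{\gamma h(L)}\beta .
$$
Then $\beta>1/2$ and $1-2\gamma\le\theta\le1-\gamma$.

Condition on the start of a phase with LP solution $x$. Consider $\Delta\ge2$ rounds with $\alpha\Delta=\gamma s$. The proposals in different rounds are independent, and each equals $(u,v)$ with probability $\gamma x_{uv}/\Delta$. Let $r_{uv}$ be the expected number of matches on $(u,v)$ in these rounds.

**Lemma 1.** *For every edge, $\gamma h(L)x_{uv}\le r_{uv}\le\gamma x_{uv}$.*

Define the *residual plan* $\xi=x-r/\beta$. By Lemma 1,
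$$0\le\xi\le(1-\gamma)x.\tag{1}$$
Let $C'_G(d)$ be the usable capacity after the $\Delta$ rounds, and put
$$\rho(\Delta)=\min\{(1-L/\Delta)^\Delta,\ 1-(L+\gamma)/2\}.$$
This quantity is nondecreasing in $\Delta$ and is at least $1/4$.

**Lemma 2.** *For every class $G$ and every $d\le m_G$:*

1. $\mathbb E\,C'_G(d)\ge X_G(\xi,d)$;
2. $\mathbb E\,C'_G(d)\ge\rho(\Delta)\,C_G(d)$;
3. $\operatorname{Var}C'_G(d)\le16\,m_G\,\mathbb E\,C'_G(d)$.

Part 1 is the central fact. A unit of volume given to a smaller request destroys at most $D$ units of usable capacity. In expectation, a phase carries out at most a $1/D$ fraction of the plan. So, on average, smaller requests destroy no more capacity than the LP allotted to them.

The fraction $1/D$ chosen by WYB is the threshold for this property. Consider a resource of capacity $D$ whose plan gives a share $a$ to demand $D$ and the rest to demand $1$. If $\gamma=L/D$ and $D,\Delta\to\infty$, it stays empty with probability tending to $e^{-L(1-a)}$. For every $L>1$, this is less than $a$ when $a<1$ is close to $1$.

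### 4.2. Re-solving Soon Enough Preserves the LP Value

Lemma 2 says that the residual plan fits on average. There may be arbitrarily many classes, so it need not fit in all of them at once. Moreover, later LP solutions may favor the classes that were unlucky. The next lemma handles both problems and needs no independence.

**Lemma 3.** *Fix $s\le T$, $0<N\le n$ and $b,\delta\ge0$. Let $z$ be a random state, and let $\phi$ be a random plan with $\sum_u\phi_{uv}\le sp_v$ for all $v$. Suppose that for every class $G$ there is a random variable $Y_G\ge0$ with*
$$
X_G(\phi,d)\le C_G(d)+Y_G\quad(1\le d\le m_G),
$$
$$
\mathbb E\,Y_G\le b\,m_G,\qquad \mathbb E\min\Big\{1,\frac{C_G(m_G)}{Nm_G}\Big\}\ge1-\delta .
$$
*Then $\mathbb E\,\mathrm{LP}(z,s)\ge\mathbb E\,w(\phi)-(b/N+\delta)\,\mathrm{OPT}$.*

Now run $\mathrm{RES}(\gamma,K)$. Let $\mathrm{OPT}_i$ be the LP value at the start of phase $i$, and let $\mathrm{REW}_i$ be the reward in its first $\Delta_i$ rounds. Choose an integer $0\le J\le K$ with $\Delta_J\ge2$, and set
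$$
N=n\,\rho(\Delta_J)^J,\qquad \mathcal E=\frac J{T_J}+\frac{9J}{N^{1/4}} .
$$

**Proposition 1.** *If $\mathcal E<1$, then for $0\le i<J$,*
$$
\mathbb E\,\mathrm{OPT}_{i+1}\ge\mathbb E\,\mathrm{OPT}_i-\frac1\beta\,\mathbb E\,\mathrm{REW}_i-\frac{\mathcal E}J\,\mathrm{OPT}.
$$

**Theorem 1.** *Let $0<\gamma\le\min\{1/2,1/D\}$, and let $J\le K$ satisfy $\Delta_J\ge2$. On every $n$-thick instance, $\mathrm{RES}(\gamma,K)$ has expected reward at least*
$$\beta\,(1-\theta^{J+1})\,(1-\mathcal E)\,\mathrm{OPT}.$$

### 4.3. Re-solving After Every Arrival

For $\mathrm{FR}$ there are too many phases to pay a separate error in each. We therefore replace the residual plan by a moving average of past LP solutions.

**Theorem 2.** *For all $D,n\ge1$ and $\tau\in(0,1)$,*
$$
\mathrm{LR}_{\mathrm{FR}}\ge\frac{1-\tau^\kappa}{\kappa}\left(1-5\Big(1+2D\ln\frac1\tau\Big)\sqrt{\frac{\ln(D+1)}{n\tau^D}}\right).
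$$

## 5. Limits of the Re-solving Heuristic

### 5.1. An Upper Bound for Every Schedule

**Instance 1.** There are $n$ resources of capacity $D$. Two request types are adjacent to all of them.

- A *large* request has demand $D$, weight $T^2$ and probability $T^{-2}$.
- A *small* request has demand $1$, weight $1$ and probability $1-T^{-2}$.

**Theorem 3 (Upper Bound).** *For all $D,n\ge1$, Instance 1 gives the following bounds.*

1. *Every re-solving heuristic with at most $K\le\infty$ re-solves has $\mathrm{CR}\le\min\{K+1,H_n\}/D$.*
2. *If it is scheduled and $1\le K<\infty$, then $\mathrm{CR}\le\big(2+K(1-n^{-1/K})\big)/D$.*
3. *For $0<\gamma\le1$, the heuristic $\mathrm{RES}(\gamma,\infty)$ has $\mathrm{CR}\le h(\gamma D)$.*

### 5.2. The Value of Re-solves and of Copies

Theorems 1–3 together show that re-solves and copies are both needed. Up to constant factors, each re-solve adds $1/D$ to the ratio until their number reaches $\min\{\ln n,D\}$.

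**Theorem 4.**

1. *There is an absolute constant $c_0>0$ such that, for all $D\ge2$, $K\ge0$ and $n\ge1$,*
$$\mathrm{LR}_{\mathrm{RES}(1/D,K)}\ge c_0\,\frac{\min\{K+1,H_n,D\}}D .$$
*No heuristic with $K$ re-solves has $\mathrm{CR}$ above $\min\{K+1,H_n,D\}/D$.*
2. *Let $n\to\infty$ with $\ln n=o(D)$ and $\ln n\le K<\infty$. The best $\mathrm{CR}$ of a scheduled heuristic with at most $K$ re-solves is $(1+o(1))K(1-n^{-1/K})/D$.*
3. *Let $n\to\infty$ with $\ln n=o(D)$ and $\ln\ln D=o(\ln n)$. Then $\mathrm{CR}_{\mathrm{FR}}=(1+o(1))(\ln n)/D$, which is asymptotically the best among all re-solving heuristics.*

### 5.3. Exact Ratios in Thick Markets

**Instance 2.** There are $n$ resources of capacity $2D-1$. Every request has demand $D$ and weight $1$, and is adjacent to all of them.

**Instance 3.** Let $D\ge3$, $j=\lceil D/2\rceil$ and $\epsilon>0$. There are $n$ resources of capacity $2j-1$, and two equally likely types adjacent to all of them. The first has demand $j$ and weight $(1+\epsilon)j$. The second has demand and weight $2j-1$.

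**Theorem 5.** *Fix $D\ge1$ and $0<\gamma\le\min\{1/2,1/D\}$. Then*
$$
\lim_{n\to\infty}\mathrm{LR}_{\mathrm{FR}}=\frac D{2D-1},
\qquad
\lim_{n\to\infty}\mathrm{LR}_{\mathrm{RES}(\gamma,\infty)}=\min\Big\{h(\gamma D),\frac D{2D-1}\Big\}.
$$
*For every $n$, no algorithm, online or offline, has $\mathrm{LR}>D/(2D-1)$. For $D\ge3$ and every $n$, both heuristics have $\mathrm{CR}\le j/(2j-1)$, where $j=\lceil D/2\rceil$.*

Since $D/(2D-1)<1-1/e$ for $D\ge3$, WYB's algorithm is then optimal relative to the LP in the thick limit. Without re-solving, the ratio is at most $1/D$ for every $n$. Re-solving therefore improves the worst case in the thick limit by a factor greater than $D/2$.

When $h(\gamma D)\le D/(2D-1)$, Theorem 3(3) shows that the second limit is also exact against the offline optimum. For example, $D=1$ and $\gamma=1/2$ give $2(1-e^{-1/2})\approx0.787$. WYB obtained this number for the halving schedule on a single instance. It is in fact the limiting worst case over all thick edge-weighted markets with unit demands.

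## 6. Conclusions

In the unrestricted model, no choice of re-solving times removes the factor $1/D$ from WYB's guarantee. Identical copies do remove it, but exponentially many copies and linearly many re-solves are required. For long horizons, the log-resolving schedule is within a constant factor of the best re-solving heuristic throughout this range.

Two questions remain. We have not determined the leading constant in general when $K<\ln n$ or when $\ln n=\Theta(D)$. For $D\ge3$, we know the thick-market ratios against the offline optimum only up to an additive $O(1/D)$.

## Appendix. Proofs

### A.1. Proofs of Section 4

**Proof of Lemma 1.** The upper bound is the expected number of proposals.

For the lower bound, suppose $x_{uv}>0$. Write $z=z_u$, $d=d_v\le z$ and $k=z-d+1$. Since $dk-z=(d-1)(k-1)\ge0$, we have $z\le Dk$. Let $q_t$ be the probability that $u$ has at least $d$ units before round $t$ of the phase. Let $Q_t=q_1+\dots+q_t$, with $Q_0=0$.

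Consider the volume proposed to $u$ in those of the first $t$ rounds that begin with at least $d$ units left. Its expectation is at most $(\gamma z/\Delta)Q_t\le(Lk/\Delta)Q_t$. It is at least $k$ whenever fewer than $d$ units remain after round $t$. Hence $1-q_{t+1}\le(L/\Delta)Q_t$, that is,
$$Q_{t+1}\ge1+(1-L/\Delta)Q_t.$$
It follows that $Q_\Delta\ge(\Delta/L)\big(1-(1-L/\Delta)^\Delta\big)\ge\Delta h(L)$. Finally, $r_{uv}=\gamma x_{uv}Q_\Delta/\Delta$. □

**Proof of Lemma 2.** Write $m=m_G$ and $f(a)=a\mathbf 1\{a\ge d\}$. Let $z'_u$ be the capacity left after the $\Delta$ rounds. Resources with $z_u<d$ contribute nothing to any quantity in the lemma, so we consider only those with $z_u\ge d$.

*Part 1.* A match of demand $j$ lowers $f$ by at most $j+d-1$. Moreover,
$$
j+d-1\le
\begin{cases}
dj\le Dj,& j<d,\\
2j-1\le\kappa j,& j\ge d.
\end{cases}\tag{2}
$$
Using $r\le\gamma x$, $\gamma D\le1$ and $\kappa\le1/\beta$, we get
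$$
\mathbb E f(z'_u)\ge z_u-\sum_{v:\,d_v<d}d_vx_{uv}-\frac1\beta\sum_{v:\,d_v\ge d}d_vr_{uv}\ge\sum_{v:\,d_v\ge d}d_v\xi_{uv}.
$$
The last step is the capacity constraint of $u$. Now sum over $u\in G$.

*Part 2.* Let $S$ be the total volume proposed to $u$, and let $k=z_u-d+1\le z_u$. If $S<k$, then $z'_u\ge z_u-S\ge d$. Thus, in all cases,
$$f(z'_u)\ge z_u(1-S/k)^+.$$
If $k=1$, then $z_u\le D$, so each round proposes to $u$ with probability at most $L/\Delta$. Hence $\mathbb P(S=0)\ge(1-L/\Delta)^\Delta$. If $k\ge2$, then
$$\frac{\mathbb E S}k\le\gamma\Big(1+\frac{d-1}k\Big)\le\frac{L+\gamma}2.$$
In both cases $\mathbb Ef(z'_u)\ge\rho(\Delta)z_u$.

*Part 3.* We use the Efron–Stein inequality in the following form (Boucheron et al. 2013, Theorem 3.1). If $Z$ is a bounded function of independent variables, and each $Z_t$ is a bounded function of all but the $t$-th, then $\operatorname{Var}Z\le\sum_t\mathbb E(Z-Z_t)^2$.

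Let $Z=C'_G(d)$, and let $Z_t$ be its value when the proposal of round $t$ is discarded. Only the resource that received this proposal is affected. Just after round $t$, its capacities in the two runs differ by at most $m$.

This bound persists. Suppose the capacities are $a\ge a'$ and a demand $j\le m$ is proposed. The difference changes only if $a'<j\le a$, and it then becomes $a-a'-j\in[-m,m]$.

Therefore $|Z-Z_t|\le m+d-1\le2m$. The expected number of proposals to the resources under consideration is at most $\gamma C_G(d)$. By $\gamma m\le1$ and Part 2,
$$\operatorname{Var}Z\le4m^2\gamma\,C_G(d)\le4m\,C_G(d)\le16m\,\mathbb EZ.\qquad\square$$

**Proof of Lemma 3.** *Step 1: pooling.* For each class $G$ and each $1\le\ell\le m_G$, create a pool $(G,\ell)$. It admits the neighbors of $G$ with demand at most $\ell$, at the weights of $G$. For a vector $a$ of real pool capacities, let $F(a)$ be the best value of a fractional assignment with supplies $sp_v$. The function $F$ is nondecreasing and concave, and $F(0)=0$.

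Put each $u\in G$ with $z_u>0$ into pool $(G,\min\{z_u,m_G\})$, and let $a$ be the vector of total capacities. The assignment to a pool can be split among its members in proportion to $z_u$. Hence $F(a)=\mathrm{LP}(z,s)$.

Call $(G,m_G)$ a *top pool*. Let $Y$ be the vector with entries $Y_G$ on the top pools and zero elsewhere. Under capacities $a+Y$, the pools of $G$ that admit demand $d$ hold $C_G(d)+Y_G$ in total. These sets of pools are nested. We can therefore place the volume of $\phi$ in decreasing order of demand, and by assumption all of it fits. Thus
$$w(\phi)\le F(a+Y).\tag{3}$$

*Step 2: capacities are substitutes.* For $0\le a^\circ\le a$ and $Y\ge0$, we claim that
$$F(a+Y)-F(a)\le F(a^\circ+Y)-F(a^\circ).\tag{4}$$
This is a form of a classical property (Shapley 1962, Topkis 1978), and we include the argument. By LP duality, $F(a)=\min_{\mu\ge0}\{a\cdot\mu+\Psi(\mu)\}$, where
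$$\Psi(\mu)=\sum_v sp_v\max_{i\text{ admits }v}(w_{iv}-d_v\mu_i)^+$$
and an empty maximum is zero.

Let $\mu$ be optimal for $a$, and let $\mu'$ be optimal for $a^\circ+Y$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Each term of $\Psi$ at $\mu\wedge\mu'$ equals the larger of its values at $\mu$ and $\mu'$. At $\mu\vee\mu'$ it is at most the smaller. So
$$\Psi(\mu\wedge\mu')+\Psi(\mu\vee\mu')\le\Psi(\mu)+\Psi(\mu').$$
Checking each coordinate also gives
$$(a+Y)\cdot(\mu\wedge\mu')+a^\circ\cdot(\mu\vee\mu')\le a\cdot\mu+(a^\circ+Y)\cdot\mu'.$$
Adding the two inequalities proves (4).

*Step 3: removing $Y$.* Let $\mathbf m$ have entries $m_G$ on the top pools and zero elsewhere. Let $a^\circ=a\wedge N\mathbf m$. By monotonicity and concavity,
$$\mathbb EF(a^\circ+Y)\le F\big((N+b)\mathbf m\big)\le(1+b/N)F(N\mathbf m).$$
Next, fix an optimal assignment for the deterministic vector $N\mathbf m$. Scale its part in class $G$ by $\min\{1,C_G(m_G)/(Nm_G)\}$. The result is feasible for $a^\circ$, so
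$$\mathbb EF(a^\circ)\ge(1-\delta)F(N\mathbf m).$$
Finally, $F(N\mathbf m)\le\mathrm{OPT}$, because $Nm_G\le|G|c_G$ and $s\le T$. Combining these bounds with (3) and (4) proves the lemma. □

**Proof of Proposition 1.** We have $J\ge1$ and $\mathcal E<1$. Hence $N>1$ and $4JN^{-1/2}\le N^{-1/4}$. Put $\epsilon=N^{-1/4}$, $b=N^{3/4}$ and $\rho=\rho(\Delta_J)$. We verify the hypotheses of Lemma 3 at the start of phase $i+1$.

*Step 1: a plan that nearly fits.* Condition on the start of phase $i$, and let $\xi$ be its residual plan. Fix a class $G$ and drop it from the notation.

For each $k\ge0$, let $d_k$ be the largest $d$ with $X(\xi,d)\ge bm(1+\epsilon)^k$, if there is one. Put $\mu_k=\mathbb EC'(d_k)$. By Lemma 2(1), $\mu_k\ge bm(1+\epsilon)^k$. Define
$$\zeta=\max_k\big(1-C'(d_k)/\mu_k\big)^+,$$
with $\zeta=0$ if no $d_k$ exists. By Lemma 2(3),
$$\mathbb E\zeta^2\le\sum_k\frac{16m}{\mu_k}\le\frac{32}{b\epsilon}=32\epsilon^2.$$
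So $\eta_G=(1-\zeta)/(1+\epsilon)$ lies in $[0,1]$ and has mean at least $1-7\epsilon$.

Suppose $bm(1+\epsilon)^k\le X(\xi,d)<bm(1+\epsilon)^{k+1}$ for some $k\ge0$. Then $d\le d_k$, and
$$C'(d)\ge C'(d_k)\ge(1-\zeta)\mu_k\ge\eta_GX(\xi,d).$$
For every other $d$ we have $X(\xi,d)<bm$. Hence $\eta_GX(\xi,d)\le C'(d)+bm$ for all $d$.

Let $\sigma=T_{i+1}/((1-\gamma)T_i)$, which lies in $[1-1/T_J,1]$. Define $\phi_{uv}=\sigma\eta_G\xi_{uv}$ for $u\in G$. By (1), $\sum_u\phi_{uv}\le T_{i+1}p_v$. We may take $Y_G=bm_G$.

Given the start of the phase, $\xi$ is fixed and $0\le w(\xi)\le\mathrm{OPT}$. Removing the conditioning gives
$$
\mathbb Ew(\phi)\ge\mathbb E\,\mathrm{OPT}_i-\frac1\beta\mathbb E\,\mathrm{REW}_i-\Big(\frac1{T_J}+7\epsilon\Big)\mathrm{OPT}.\tag{5}
$$

*Step 2: enough capacity remains.* Fix a class. Let $C_k$ be the value of $C(m)$ at the start of phase $k$. Put $A_k=n\rho^km$ and $W_k=\min\{1,C_k/A_k\}$, so that $W_0=1$.

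Condition on the start of phase $k<J$, and put $\mu=\mathbb EC_{k+1}\ge\rho C_k$. If $\mu>0$, then
$$W_{k+1}\ge\min\{1,\mu/A_{k+1}\}\cdot\min\{1,C_{k+1}/\mu\}.$$
By Lemma 2(3), the second factor has mean at least $1-4\sqrt{m/\mu}$. The first factor lies between $W_k$ and $\sqrt{\mu/A_{k+1}}$. Since $A_{k+1}\ge Nm$, we obtain
$$\mathbb EW_{k+1}\ge W_k-4N^{-1/2}.$$
This also holds if $\mu=0$, because then $W_k=0$. Consequently, without conditioning,
$$\mathbb E\min\{1,C_{i+1}/(Nm)\}\ge\mathbb EW_{i+1}\ge1-4JN^{-1/2}\ge1-\epsilon.$$

Lemma 3 now applies with $\delta=b/N=\epsilon$. Together with (5), the total error is $1/T_J+9\epsilon=\mathcal E/J$. □

**Proof of Theorem 1.** We may assume $\mathcal E<1$. Let $R_i=\sum_{k<i}\mathbb E\,\mathrm{REW}_k$. Summing Proposition 1 gives
$$\mathbb E\,\mathrm{OPT}_i\ge(1-\mathcal E)\mathrm{OPT}-R_i/\beta\qquad(0\le i\le J).$$
Lemma 1 gives $\mathbb E\,\mathrm{REW}_i\ge\gamma h(L)\,\mathbb E\,\mathrm{OPT}_i$. Therefore
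$$R_{i+1}\ge\theta R_i+\gamma h(L)(1-\mathcal E)\mathrm{OPT}.$$
Iterate from $R_0=0$, using $\theta\ge0$ and $\gamma h(L)/(1-\theta)=\beta$. □

**Proof of Theorem 2.** Index time by the number $s$ of rounds left. Let $x^s$ be the LP solution at that time, and let $P_s=w(x^s)$. Every proposal of $\mathrm{FR}$ fits. So the next round matches $(u,v)$ with probability $x^s_{uv}/s$ and earns $P_s/s$ in conditional expectation.

Let $s_0=\lceil\tau T\rceil$, and take $T$ large enough that $s_0\ge2nD$. Put
$$
N=n\prod_{s=s_0+1}^T\Big(1-\frac Ds\Big),\qquad \epsilon=\sqrt{\frac{\ln(D+1)}N},\qquad \ell_s=\frac{2D}s .
$$
As $T\to\infty$, we have $N\to n\tau^D$. The theorem is trivial unless its bound is positive, so we may assume $\epsilon<1$. Define plans by
$$
\phi^T=(1-\epsilon)x^T,\qquad
\phi^{s-1}=(1-\ell_s)\phi^s+(1-\epsilon)\Big(\ell_s-\frac\kappa s\Big)x^s\quad(s>s_0).
$$
They are nonnegative because $\kappa\le D$. Since $\kappa\ge1$, induction gives $\sum_u\phi^s_{uv}\le sp_v$.

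*Step 1: the plans nearly fit.* Fix a class and $d\le m$. Condition on the history when $s$ rounds are left, including $x^s$. Write $C=C(d)$, $X=X(x^s,d)\le C$ and $S_s=C-X(\phi^s,d)$.

Let $Z\in[0,2m]$ be the drop in $C(d)$ during the next round. By (2),
$$\mathbb EZ\le\nu:=\frac{D(C-X)+\kappa X}s.$$
We have $S_{s-1}=(1-\ell_s)S_s+B-Z$, where
$$
B=\frac{2D(C-X)+\kappa X+\epsilon(2D-\kappa)X}s\ge(1+\epsilon)\nu .
$$
Let $\lambda=\epsilon/(2m)$. By convexity and $e^\epsilon-1\le\epsilon(1+\epsilon)$,
$$\mathbb Ee^{\lambda Z}\le1+\nu\,\frac{e^\epsilon-1}{2m}\le e^{\lambda B}.$$
Removing the conditioning and using Jensen's inequality gives
$$\mathbb Ee^{-\lambda S_{s-1}}\le\mathbb Ee^{-\lambda(1-\ell_s)S_s}\le\big(\mathbb Ee^{-\lambda S_s}\big)^{1-\ell_s}.$$
Since $S_T\ge0$, it follows that $\mathbb Ee^{-\lambda S_s}\le1$ for all $s\ge s_0$.

Let $Y$ be the maximum of $(-S_s)^+$ over $d\le m$. Then $\mathbb Ee^{\lambda Y}\le D+1$. Hence $\mathbb EY\le bm$, where $b=2\ln(D+1)/\epsilon=2\epsilon N$.

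*Step 2: enough capacity remains.* A resource with $z_u\ge m$ falls below $m$ only by accepting a demand of at least $z_u-m+1$. By Markov's inequality, this happens in a given round with probability at most
$$\frac{z_u}{s(z_u-m+1)}\le\frac Ds.$$
Fix $n$ members of the class, and mark each one when it falls below $m$. Add artificial marks so that, in each round, every unmarked member is marked with conditional probability exactly $D/s$ and at most one is marked. This is possible because $nD/s\le1$. Feldman and Molina (2026) equalize removal rates in a similar way.

Let $M$ count the unmarked members when $s_0$ rounds are left. Then $\mathbb EM=N$. Two given members are both unmarked with probability $\prod(1-2D/s)\le\prod(1-D/s)^2$, so $\operatorname{Var}M\le N$. For every $s\ge s_0$ we have $C(m)\ge mM$. Therefore
$$\mathbb E\min\{1,C(m)/(Nm)\}\ge1-N^{-1/2}\ge1-2\epsilon.$$
Lemma 3 now gives
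$$\mathbb EP_s\ge\mathbb Ew(\phi^s)-4\epsilon\,\mathrm{OPT}\qquad(s_0\le s\le T).\tag{6}$$

*Step 3: the reward.* By the definition of $\phi^{s-1}$,
$$w(\phi^{s-1})\ge w(\phi^s)-\ell_s\big(w(\phi^s)-P_s\big)-\epsilon\ell_sP_s-\kappa P_s/s.$$
Taking expectations and using (6), we get
$$\mathbb Ew(\phi^{s-1})\ge\mathbb Ew(\phi^s)-5\epsilon\ell_s\mathrm{OPT}-\kappa\,\mathbb EP_s/s.$$
Let $R_s$ be the expected reward collected by the time $s$ rounds are left. Let $\mathcal E'=5\epsilon(1+\sum_{s=s_0+1}^T\ell_s)$. Summing the last inequality and applying (6) again gives
$$\mathbb EP_s\ge g_s:=(1-\mathcal E')\mathrm{OPT}-\kappa R_s.$$
Since $R_{s-1}=R_s+\mathbb EP_s/s$, we have $g_{s-1}\le(1-\kappa/s)g_s$. Hence
$$
R_{s_0}\ge\frac1\kappa\Big(1-\prod_{s=s_0+1}^T\big(1-\kappa/s\big)\Big)(1-\mathcal E')\,\mathrm{OPT}.
$$
As $T\to\infty$, the product tends to $\tau^\kappa$ and $\sum\ell_s$ tends to $2D\ln(1/\tau)$. Neither quantity depends on the instance. □

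### A.2. Proofs of Section 5

**Proof of Theorem 3.** Fix $D$ and $n$, and let $T\to\infty$. We have
$$\mathbb E[\mathrm{OFF}]\ge T^2\big(1-(1-T^{-2})^T\big)=(1-o(1))T.$$
Small requests earn at most $nD=o(T)$. Large requests earn at most $1$ per round in expectation. Call a phase *early* if it starts with at least $\sqrt T$ rounds left. The other phases earn $o(T)$ in total.

Consider an early phase that starts with $s$ rounds left. For large $T$, the LP supply of small requests exceeds $nD$. Every optimal solution therefore fills every resource. The planned volume of large requests is at most $D/T$. Hence, in each round, each empty resource receives a small request with probability at least
$$\pi=\alpha D(1-1/T)/s.$$

Let $y_u=x_{u,\mathrm{large}}/(sT^{-2})$, so that $\sum_uy_u\le1$. A large request fits only in an empty resource. The conditional expected reward from large requests in a round is thus $\alpha\sum_uy_u\mathbf 1\{u\text{ empty}\}$. It follows that
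$$
\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OFF}]}\le(1+o(1))\frac\Lambda D+o(1),
\qquad
\Lambda=\mathbb E\sum_t\frac sT\,\pi\sum_uy_u\mathbf 1\{u\text{ empty before round }t\}.
$$
Here $t$ runs over the rounds of early phases, and $s,\pi,y$ belong to the phase containing $t$.

*Part 1.* Condition on the start of a phase, and fix $u$. Whether a round belongs to this phase is decided before that round. So the expected sum of $\pi\mathbf 1\{u\text{ empty}\}$ over the phase is at most the probability that $u$ receives its first match during the phase. This probability is at most $1$. Hence $\Lambda\le K+1$.

Now let $N_t$ count the empty resources before round $t$. If $N_t\ge1$ in an early phase, this count falls by one with probability at least $N_t\pi$. The harmonic number $H_{N_t}$, with $H_0=0$, therefore falls by at least $\pi$ in expectation. Consequently,
$$\Lambda\le\mathbb E\sum_t\pi\mathbf 1\{N_t\ge1\}\le H_n.$$

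*Part 2.* For a scheduled heuristic, early phase $i$ has a deterministic value $\pi_i$, length $\Delta_i$ and number of remaining rounds $T_i$. Define $L_i$ by $e^{-L_i}=(1-\pi_i)^{\Delta_i}$, and put $\sigma_i=\sum_{k<i}L_k$.

By a union bound, some resource is empty at the start of phase $i$ with probability at most $\min\{1,ne^{-\sigma_i}\}$. Summing a geometric series within each phase gives
$$\Lambda\le\sum_i\frac{T_i}T(1-e^{-L_i})\min\{1,ne^{-\sigma_i}\}.\tag{7}$$

Let $M$ be a random variable with $\mathbb P(M\ge\sigma)=\min\{1,ne^{-\sigma}\}$. Its mean is $1+\ln n$, and (7) gives
$$\Lambda\le\mathbb E\sum_{i:\,\sigma_i\le M}(1-e^{-L_i}).$$
The last term of this sum is at most $1$. There are at most $K$ other terms, and their $L_i$ add up to at most $M$. Using concavity twice,
$$
\Lambda\le1+\mathbb E\,K(1-e^{-M/K})\le1+K\big(1-e^{-(1+\ln n)/K}\big)\le2+K(1-n^{-1/K}).
$$

*Part 3.* For $\mathrm{RES}(\gamma,\infty)$, every early phase has $\pi_i\Delta_i=\gamma D(1-1/T)$ and $\Delta_i\ge\gamma\sqrt T$. So $L_i\to\gamma D$ uniformly in $i$. Also $T_i/T\le(1-\gamma)^i$. By (7), $\Lambda\le(1+o(1))(1-e^{-\gamma D})/\gamma$. □

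**Proof of Theorem 4.** The upper bounds follow from Theorem 3 and $\mathrm{CR}\le1$. In Part 2, the additive $2$ is negligible because $K(1-n^{-1/K})\ge(1-1/e)\ln n\to\infty$. It remains to prove the guarantees.

*Part 1.* Choose an absolute constant $n_0$ such that $9n^{-1/8}\log_{16}n\le1/2$ for all $n\ge n_0$. Take $J=\min\{K,\lfloor\log_{16}n\rfloor\}$ if $n\ge n_0$, and $J=0$ otherwise.

Since $\rho(\Delta_J)\ge1/4$, we have $N\ge\sqrt n$. Hence $\limsup_{T\to\infty}\mathcal E\le1/2$. Theorem 1, with $\beta>1/2$ and $\theta\le1-1/D$, gives
$$\mathrm{LR}\ge\tfrac14\big(1-e^{-(J+1)/D}\big)\ge\tfrac14(1-1/e)\min\{1,(J+1)/D\}.$$
In both cases, $J+1$ is at least an absolute constant times $\min\{K+1,H_n\}$.

*Part 2.* Put
$$\lambda=\ln n,\qquad L=\max\{\lambda/K,1/\lambda\},\qquad J=\lfloor(\lambda-\sqrt\lambda)/L\rfloor.$$
For large $n$ we have $L\le1$, $J\le K$ and $D\ge4$. Run $\mathrm{RES}(\gamma,J)$ with $\gamma=L/D$.

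Since $(L+\gamma)/2\le5L/8\le1-e^{-L}$, we have $\rho(\Delta_J)\to e^{-L}$ as $T\to\infty$. The limiting value of $\mathcal E$ is therefore at most $9\lambda^2e^{-\sqrt\lambda/4}=o(1)$.

Also $(J+1)\gamma=(1+o(1))\lambda/D=o(1)$ and $1-\theta\le2\gamma$. Hence
$$\beta(1-\theta^{J+1})=(1+o(1))(J+1)\gamma h(L)=(1+o(1))\frac{\lambda h(L)}D.$$
Finally, $h(L)=(1+o(1))h(\lambda/K)$ and $\lambda h(\lambda/K)=K(1-n^{-1/K})$. Theorem 1 gives the claim.

*Part 3.* Fix $a\in(0,1)$ and choose $\tau$ so that $n\tau^D=n^a$. The error term in Theorem 2 is at most
$$5(1+2\ln n)\sqrt{\ln(D+1)}\;n^{-a/2}=o(1).$$
The leading factor is $(1+o(1))(1-a)(\ln n)/D$. Now let $a\to0$. □

**Proof of Theorem 5.** In Theorem 2, let $n\to\infty$ and then $\tau\to0$. This gives $\liminf_n\mathrm{LR}_{\mathrm{FR}}\ge1/\kappa$. In Theorem 1, let $T\to\infty$, then $n\to\infty$, and then $J\to\infty$. This gives $\liminf_n\mathrm{LR}_{\mathrm{RES}(\gamma,\infty)}\ge\beta$.

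In Instance 2 with $T\ge2n$, each resource can serve only one request, while $\mathrm{OPT}=n(2D-1)/D$. So every algorithm has $\mathrm{LR}\le1/\kappa$. Together with Theorem 3(3), this proves both limits.

Now consider Instance 3. While at least $4n$ rounds are left, the first type has enough LP supply to fill all resources. It also has the higher reward per unit. Every optimal solution therefore plans $(2j-1)/j\ge1$ requests of the first type on each empty resource, and none of the second. A resource that accepts the first type can accept nothing else.

Under $\mathrm{RES}(\gamma,\infty)$, an empty resource stays empty through a phase that starts with at least $4n$ rounds left with probability at most $e^{-\gamma}$. The number of such phases tends to infinity with $T$. Under $\mathrm{FR}$, it stays empty through these rounds with probability at most $\prod_{s=4n}^T(1-1/s)$, which tends to $0$.

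Both heuristics thus earn $(1+\epsilon)nj+o(1)$ in expectation. The offline optimum earns at least $n(2j-1)-o(1)$ by using the second type. Letting $\epsilon\to0$ gives $\mathrm{CR}\le j/(2j-1)$. □
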